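\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\intr}{\mathrm{int}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\fpt}{\mathsf{FPT}}

\title{Partitioning Candidates into Clones\\ That Are Approximate on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of candidates is a $q$-approximate clone if no voter ranks more than $q$ other candidates, called intruders, between its members. Faliszewski et al.\ proved that partitioning the candidates into few such clones, each of at most a given size, is fixed-parameter tractable in~$q$. We strengthen their theorem in two ways. First, we solve the problem in time $\Oh^*((16/3)^q)$. Second, we show that the \emph{average} number of intruders can replace the largest one as the parameter. If some solution consists of clones with at most $r\ge1$ intruders per vote on average, then we find a solution in time $\Oh^*((2r)^{\Oh(r)})$, however large $q$ is. The algorithm also allows each clone to have $d$ dissenting voters. In time $\Oh^*((2r/\varepsilon)^{\Oh(r)})$ it finds a partition that is no larger than an optimal one and exceeds the bounds $d$ and $r$ by a factor of at most $1+\varepsilon$. Meeting the bound $r$ exactly is $\mathsf{W}[1]$-hard. If the average is replaced by a power mean with a fixed exponent in $(0,1)$, then the task is $\np$-hard already for $d=1$ and constant $q$ and $r$.
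\end{abstract}

\section{Introduction}

Suppose that a few thousand people rank a list of parties, films, or research proposals. Some items on the list resemble each other, and we would like to read these groups off the ballots. The classic model of such a group is a \emph{clone}, a set of candidates that is consecutive in every ballot \citep{tid,efs}. A large electorate is rarely this consistent, so recent work relaxes the requirement. \citet{jlls} look for sets that are consecutive in many ballots, and \citet{fjlps} ask when all the candidates can be partitioned into few imperfect clones of bounded size.

Call a candidate an \emph{intruder} of a set $X$ in a given vote if it lies outside $X$ but is ranked between two members of~$X$. The main algorithmic result of \citet[Theorem~4.5]{fjlps} concerns \emph{approximate} clones, which have at most $q$ intruders in each vote. It says that the partitioning problem for these clones is in $\fpt$ for the parameter~$q$, and to our knowledge it has not been improved since. No explicit running time is stated. The algorithm guesses one of up to $2^{2q}$ clones for each of up to $q$ candidates, which gives the bound $\Oh^*(2^{\Oh(q^2)})$. Finer counting would not make it single-exponential, because the guesses range over set partitions of these candidates.

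A more serious limitation is that $q$ is a maximum over the voters. One careless ballot that puts two similar candidates at opposite ends can make $q$ almost as large as the number of candidates. The average number of intruders is far less sensitive to such ballots. For pairs of candidates this average is the $\beta$-swap measure of \citet{del}, who studies it axiomatically and empirically, and average distances are also established parameters for Kemeny rankings \citep{bfgnr}. Yet the known algorithm cannot use an average. It scans a single vote, relying on the fact that every clone is nearly an interval there, whereas under an average bound each vote may tear some clones apart. Our results are as follows (see also Table~\ref{tab}):
\begin{enumerate}
\item The partitioning problem for approximate clones can be solved in time $\Oh^*((16/3)^q)$ (Theorem~\ref{thm:fast}).

\item Our main result, Theorem~\ref{thm:main}, treats clones for which up to $d$ voters may exceed the bound~$q$, while the average number of intruders is at most $r\ge1$. For $\varepsilon\in(0,1]$, in time $\Oh^*((2r/\varepsilon)^{\Oh(r)})$ we find a partition that is no larger than an optimal one. Its clones may exceed $d$ and $r$ by a factor of $1+\varepsilon$. The values of $q$ and $d$, the number of voters, and the clone sizes are arbitrary. The case $d=0$, $r=q$ is the theorem of Faliszewski et al., with no loss from the slack. For $d>0$ we get clones that only some voters recognize, and only approximately. Studying such clones is the first direction for future work that they propose.

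\item Two features of the main result are necessary under standard assumptions. Without slack in $r$ the problem is $\mathsf{W}[1]$-hard (Theorem~\ref{thm:w1}). With a power mean of fixed exponent $p\in(0,1)$ in place of the average, it is $\np$-hard even with slack, already for $q=2$, $d=1$, $r=3$, and clones of size three (Theorem~\ref{thm:np}).
\end{enumerate}
We keep three ideas of \citet{fjlps}: branching on the extreme members of a set, merging a large clone with small ones inside it by color coding, and reducing to a weighted exact cover problem. The main new ingredient is an exact cover algorithm that needs no reference vote (Theorem~\ref{thm:wec}). It builds a graph of small treewidth by cutting a random vote at a random place. The closest structural result that we know is that graphs of linear growth have bounded treewidth \citep{cam}. That result does not cover our setting, where clones can be arbitrarily large. Proofs of the statements marked with $\star$ are in the appendix.

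\section{Preliminaries}

We write $[a,c]=\{a,\dots,c\}$ and $[k]=[1,k]$. The notation $\Oh^*$ hides a polynomial in the input size whose degree is an absolute constant. All our algorithms are deterministic.

\paragraph{Elections.}
An election $E=(C,V)$ has $m$ candidates and $n$ voters, and each voter $v$ has a strict ranking of~$C$. The \emph{hull} $I_v(X)$ of a nonempty set $X\subseteq C$ is the shortest interval of $v$'s ranking that contains~$X$. The members of $I_v(X)\setminus X$ are the \emph{intruders} of $X$ in~$v$, and we let
\[
\intr_v(X)=|I_v(X)|-|X|,\qquad \avg(X)=\frac1n\sum_{v\in V}\intr_v(X).
\]

\paragraph{Imperfect Clones and Clone Partitions.}
We use three notions for a nonempty set $X\subseteq C$.
\begin{description}
\item[Approximate Clones.] $X$ is a \emph{$(q,b)$-approximate clone} if $|X|\le b$ and $\intr_v(X)\le q$ for all $v\in V$.
\item[Mixed Clones.] $X$ is a \emph{$(q,d,b)$-clone} if $|X|\le b$ and at most $d$ voters, its \emph{dissenters}, have $\intr_v(X)>q$. For $d=0$ these are the approximate clones. For $q=0$ they are the independent clones of \citet{fjlps}, recognized by at least $n-d$ voters.
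\item[Compact Sets.] $X$ is \emph{$r$-compact} if $\avg(X)\le r$.
\end{description}
Singletons satisfy all three definitions. By Markov's inequality, if $X$ is $r$-compact and $r>0$, then
\begin{equation}\label{eq:markov}
\text{fewer than $n/4$ voters have } \intr_v(X)>4r.
\end{equation}
We study the following two problems.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textsc{\{Approximate, Compact\}-Clone Partition}

\smallskip
\textbf{Input:} An election $E=(C,V)$ and integers $b,t\ge1$ and $q\ge0$. The \textsc{Compact} variant also has an integer $d\ge0$ and a rational number $r\ge1$.

\textbf{Question:} Can $C$ be partitioned into at most $t$ sets that are $(q,b)$-approximate clones or, respectively, $r$-compact $(q,d,b)$-clones?
\end{minipage}}

\begin{remark}
\citet{fjlps} define approximate clones both in words, as above, and by the inequality $|I_v(X)|\le q+b$. The two versions differ when $|X|<b$. We follow the verbal one, which the proof of their Theorem~4.5 uses. Under the other one, the problem is $\np$-hard for $q=0$. To see this, take the election that their Theorem~3.2 builds from a graph $G$ with vertex set $U$, where $|U|\ge3$. It has a vote $d_1\succ d_2\succ U\setminus\{u\}\succ u$ for each vertex $u$ and a vote $d_2\succ u\succ d_1\succ U\setminus\{u,u'\}\succ u'$ for each edge $\{u,u'\}$. For $q=0$ and $b=|U|$, the inequality holds in all votes exactly for the independent sets of $G$ and the subsets of $\{d_1,d_2\}$. So the smallest partition has $\chi(G)+1$ parts.
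\end{remark}

\paragraph{Computational Complexity.}
We refer to \citet{book} for parameterized complexity and tree decompositions. Our $\np$-hardness proof starts from the following $\np$-complete problem \citep{gon}.

\begin{definition}
In \textsc{RX3C} we get a set $U$ and a family $\mathcal S$ of its three-element subsets, where each element lies in exactly three sets. We ask whether some subfamily of $\mathcal S$ partitions~$U$.
\end{definition}

A \emph{balanced separation} of a graph with vertex set $U$ is a pair $(A,B)$ with $A\cup B=U$ such that no edge joins $A\setminus B$ and $B\setminus A$, and both of these sets have size at most $2|U|/3$. Its \emph{order} is $|A\cap B|$. Our main algorithm uses three known results.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(a)] If every subgraph of a graph has a balanced separation of order at most $k$, then the graph has treewidth at most $15k$ \citep{dn}.
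\item[(b)] Given a graph of treewidth $k$, a tree decomposition of width at most $2k+1$ can be found in time $\Oh^*(2^{\Oh(k)})$ \citep{kor}.
\item[(c)] In time $\Oh^*(2^{\Oh(k)})$ one can list functions $C\to[k]$ such that each $k$-element subset of $C$ is mapped injectively by one of them \citep{ayz,nss}.
\end{enumerate}
\end{proposition}

\section{Complexity of Describing Clone Structures}

An election may have $m^{\Omega(q)}$ approximate clones, so we need a short description of them. For approximate clones we use the one of \citet[Theorem~3.3 and Corollary~3.4]{fjlps}. We repeat the argument because we need inequality~\eqref{eq:kraft}.

\begin{proposition}\label{prop:binary}
Let $I\subseteq C$ and $1\le s\le |I|\le s+q$. In time $\Oh^*(2^q)$ we can compute a family $\K(I,s)$ of subsets of $I$, each of size at least $s$, with two properties. An $s$-element subset of $I$ has at most $q$ intruders in every vote if and only if it is contained in a member of $\K(I,s)$, and
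\begin{equation}\label{eq:kraft}
\sum_{K\in\K(I,s)}2^{-|I\setminus K|}\le1.
\end{equation}
\end{proposition}
\begin{proof}
Start with $K=I$. If $|I_v(K)|\le s+q$ for all $v$, output~$K$. Otherwise, take a voter who violates this bound. No set that we seek contains both the first and the last member of $K$ in that vote. If $|K|>s$, we branch on deleting one of these two candidates, and if $|K|=s$, we discard~$K$. Each output $K$ is a leaf at depth $|I\setminus K|\le q$ of a binary tree, which gives~\eqref{eq:kraft}.
\end{proof}

For compact clones a single vote no longer certifies a violation, so we let all the voters choose the candidates to branch on. Given $q,d,b,r$ and $\varepsilon\in(0,1]$, a \emph{strict clone} is an $r$-compact $(q,d,b)$-clone. A \emph{relaxed clone} is a $(1+\varepsilon)r$-compact $(q,(1+\varepsilon)d,b)$-clone.

\begin{proposition}\label{prop:cont}
For $r\ge1$ and $\varepsilon\in(0,1]$, in time $\Oh^*((4r/\varepsilon)^r)$ we can list pairs $(K,s)$ with $K\subseteq C$ and $1\le s\le|K|\le s+r$, called \emph{containers}, such that:
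\begin{enumerate}
\item[(a)] for each container $(K,s)$, all $s$-element subsets of $K$ are relaxed clones, and all subsets of $K$ of size at least $s$ are $2r$-compact;
\item[(b)] each strict clone $X$ has a container $(K,|X|)$ with $X\subseteq K$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a pair $(K,s)$, let $e_v=|I_v(K)|-s$. Call the pair \emph{safe} if
\begin{equation}\label{eq:safe}
\sum_{v\in V}\varphi(e_v)\le(1+\varepsilon)\beta
\end{equation}
for two choices of $(\varphi,\beta)$. In the first, $\varphi(e)=e$ and $\beta=rn$. In the second, $\varphi$ is the indicator of $e>q$ and $\beta=d$. Every $S\subseteq K$ with $|S|\ge s$ has $\intr_v(S)\le e_v$, so safe pairs with $s\le b$ satisfy~(a).

We start a search from each pair $(K,s)$ where $K$ is an interval of some vote, $1\le s\le b$, and $s\le|K|\le s+r$. We output safe pairs and discard unsafe pairs with $|K|=s$. For any other pair, fix $(\varphi,\beta)$ that violates~\eqref{eq:safe}, and let $\Phi>0$ be the left-hand side. The \emph{load} of $x\in K$ is the sum of $\varphi(e_v)$ over the voters who rank $x$ first or last within~$K$. We branch on deleting each candidate of load at least $\varepsilon\Phi/(2r)$. The loads sum to at most $2\Phi$, so there are at most $4r/\varepsilon$ branches. The depth is at most $r$, which gives the running time.

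To prove (b), let $X$ be a strict clone and let $s=|X|$. Some voter has $\intr_v(X)\le r$, so some search starts with $K\supseteq X$. Suppose that $(K,s)$ is unsafe and $K\supseteq X$. If the first and the last member of $K$ in $v$ both lie in $X$, then $e_v=\intr_v(X)$. Such voters contribute at most $\beta<\Phi/(1+\varepsilon)$ to~$\Phi$. The others contribute more than $\varepsilon\Phi/2$, and each of them adds its contribution to the load of a member of $K\setminus X$. Hence $K\ne X$, and one of the at most $r$ members of $K\setminus X$ has load at least $\varepsilon\Phi/(2r)$. So some branch preserves $K\supseteq X$, and following such branches ends in a safe pair.
\end{proof}

\section{Complexity of Partitioning into Clones}

We first speed up the algorithm for approximate clones. Then we show that a single dissenter per clone makes the problem hard, and that compactness restores tractability.

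\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Clones & Setting & Result\\
\midrule
approximate & parameter $q$ & $\Oh^*((16/3)^q)$ (T\ref{thm:fast})\\
mixed & $q=2$, $d=1$, $b=3$ & $\np$-hard (T\ref{thm:np})\\
compact & parameter $r$, exact & $\mathsf{XP}$ (C\ref{cor}), $\mathsf{W}[1]$-hard (T\ref{thm:w1})\\
compact & parameter $r$, slack $1+\varepsilon$ in $d$ and $r$ & $\Oh^*((2r/\varepsilon)^{\Oh(r)})$ (T\ref{thm:main})\\
\bottomrule
\end{tabular}
\caption{\label{tab}Our results on clone partitions. For the first row, membership in $\fpt$ is due to \citet{fjlps}.}
\end{table}

\subsection{Approximate Clones}

We count partitions by inclusion--exclusion, following \citet{bhk}, and evaluate the resulting sum by sliding a window along one vote.

\begin{theorem}\label{thm:fast}
\textsc{Approximate-Clone Partition} can be solved in time $\Oh^*((16/3)^q)$.
\end{theorem}
\begin{proof}
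We fix a voter and identify $C$ with $[m]$ according to its ranking. Hulls refer to this vote, and clones are $(q,b)$-approximate. For $q=0$ all clones are intervals and dynamic programming over prefixes suffices, so let $q\ge1$.

\paragraph{Layouts.}
A clone is \emph{short} if its hull has at most $2q$ members, and \emph{long} otherwise. A \emph{frame} is a tuple $(a,c,s,K)$ with $[a,c]\subseteq[m]$, $c-a\ge2q$, $1\le s\le b$, $s\le c-a+1\le s+q$, and $K\in\K([a,c],s)$. Its \emph{range} is $[a,c-2q]$. A \emph{layout} consists of
\begin{enumerate}
\item some short clones with pairwise distinct minima, and
\item some frames with pairwise disjoint ranges, and for each of these frames $(a,c,s,K)$, an $s$-element subset of~$K$.
\end{enumerate}
All the sets chosen in a layout are clones. If they cover $[m]$ and have total size $m$, then they form a clone partition.

Conversely, every clone partition arises in this way. By Proposition~\ref{prop:binary}, a long part $X$ with hull $[a,c]$ has a frame $(a,c,|X|,K)$ with $X\subseteq K$. Suppose that the ranges obtained for two parts share a point~$i$. Then both hulls contain the $2q+1$ candidates of $[i,i+2q]$. Each of these is an intruder of at least one of the two parts, which is impossible.

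\paragraph{Counting Layouts.}
For $i\in[m+1]$, define the window $\Omega_i=[i,i+2q-1]\cap[m]$. For $i\in[m]$ and $D\subseteq\Omega_i$, define the polynomial
\[
g_i(D)=(-1)^{|\{i\}\setminus D|}\Bigl(1+y\sum_{X}z^{|X|}\Bigr),
\]
where $X$ ranges over the short clones with $\min X=i$ and $X\subseteq D$. The fast zeta transform \citep{bhk} computes all these polynomials in time $\Oh^*(4^q)$. Let
\[
P=\sum_{A\subseteq[m]}\ \sum_{\mathcal R}\ \prod_{i\in[m]}g_i(A\cap\Omega_i)\prod_{(a,c,s,K)\in\mathcal R}yz^s\binom{|A\cap K|}{s},
\]
where $\mathcal R$ ranges over the sets of frames with pairwise disjoint ranges. The terms for a fixed $A$ count, with sign $(-1)^{m-|A|}$, the layouts whose clones all lie in~$A$. By inclusion--exclusion, the coefficient of $y^kz^m$ in $P$ counts the layouts whose $k$ clones cover $[m]$ and have total size~$m$. We accept if it is positive for some $k\le t$. We truncate all polynomials at degree $m$ in each variable. Their coefficients have polynomially many bits.

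\paragraph{Evaluating the Sum.}
For $D\subseteq\Omega_i$, define $P_i(D)$ like $P$, with three changes. The set $A$ ranges over the subsets of $[i-1]\cup\Omega_i$ with $A\cap\Omega_i=D$, only the factors $g_1,\dots,g_{i-1}$ are included, and all ranges must lie in $[i-1]$. Frames with such ranges have $K\subseteq[i-1]\cup\Omega_i$, so later candidates do not affect their factors. We have $P_1(D)=1$ and $P=P_{m+1}(\emptyset)$. Moving the window by one step corresponds to the operator
\[
(T_if)(D')=\sum_{D\subseteq\Omega_i:\ D\setminus\{i\}=D'\cap\Omega_i}g_i(D)f(D)\qquad(D'\subseteq\Omega_{i+1}),
\]
whose sum has two terms. The terms of $P_{i+1}$ in which no range ends at $i$ add up to $T_iP_i$. We compute this table in time $\Oh^*(4^q)$.

It remains to add the terms that use a given frame $(a,c,s,K)$ with range $[a,i]$. In these terms all other ranges lie in $[a-1]$. We start from $P_a$ and apply $T_a,\dots,T_i$, indexing the entries additionally by a counter~$u$. It stores how many members of $K\setminus A$ lie in the windows visited so far. The windows $\Omega_a,\dots,\Omega_{i+1}$ have size $2q$ and their union is $[a,c]$, so in the end $u=|K\setminus A|$. We then multiply each entry by $yz^s\binom{|K|-u}{s}$ and sum over~$u$.

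\paragraph{Running Time.}
Let $j=|[a,c]\setminus K|$, so that $|K|-s\le q-j$. The counter never decreases, and the final factor is zero if $u>q-j$. Hence, for each window $\Omega$ of this frame, we generate only the sets $D$ with $|(K\cap\Omega)\setminus D|\le q-j$. With $j'=|\Omega\setminus K|\le j$, their number is at most
\[
\sum_{D\subseteq\Omega}3^{\,q-j-|(K\cap\Omega)\setminus D|}
=3^{q-j}\,2^{j'}\Bigl(\frac43\Bigr)^{2q-j'}
\le\Bigl(\frac{16}3\Bigr)^q2^{-j}.
\]
By~\eqref{eq:kraft}, all the frames with the same $a$, $c$, and $s$ together take time $\Oh^*((16/3)^q)$. There are at most $m^3$ such triples.
\end{proof}

\subsection{Mixed Clones}\label{sec:mixed}

Partitioning into mixed clones is $\np$-hard for $q=0$, $b=3$, and $d=12$ dissenters among $14$ voters \citep[Theorem~4.6]{fjlps}. One might hope that it becomes easy when nearly all voters accept each clone. The next result rules this out. The \emph{$p$-mean} of a set $X$ is $\bigl(\frac1n\sum_v\intr_v(X)^p\bigr)^{1/p}$.

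\begin{theorem}[$\star$]\label{thm:np}
Fix $p\in(0,1)$. Given an election with $n\ge144$ voters and with $m$ divisible by three, it is $\np$-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] $C$ can be partitioned into $m/3$ sets that are $(2,1,3)$-clones of $p$-mean at most~$3$;
\item[(ii)] $C$ cannot be partitioned into $m/3$ sets that are $(2,n/24,3)$-clones.
\end{enumerate}
\end{theorem}

For $p\ge1$, a set of $p$-mean at most $r$ is $r$-compact. Thus Corollary~\ref{cor}(a) below shows that the threshold lies exactly at $p=1$, unless $\mathsf P=\np$.

\subsection{Exact Covers by Compact Sets}

The core of our main algorithm is the following result. It takes the place of the dynamic program for approximate intervals of a single order used by \citet[Proposition~2.5]{fjlps}.

\begin{theorem}\label{thm:wec}
Suppose that we are given an election $(C,V)$, an integer $\rho\ge1$, and an explicit list $\F$ of $\rho$-compact sets with nonnegative integer weights. In time $\Oh^*((2\rho)^{\Oh(\rho)})$ we can find a minimum-weight partition of $C$ into members of $\F$, or conclude that none exists.
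\end{theorem}

We need three lemmas. The first limits the ways in which a partition can cut across a compact set. For $X\in\F$, let $X^+$ consist of the candidates that lie in $I_v(X)$ for at least half of the voters. Then $X\subseteq X^+$ and $|X^+\setminus X|\le2\rho$. A set $Y\in\F$ \emph{crosses} $X$ if $Y\cap X\ne\emptyset$ and $Y\not\subseteq X^+$. It is \emph{heavy} if $|Y|>8\rho$ and \emph{light} otherwise. Let $Z(X)$ be the union of $X^+\setminus X$ and all light members of $\F$ that cross~$X$.

\begin{lemma}\label{lem:cross}
For each $X\in\F$, any family of pairwise disjoint heavy sets that cross $X$ has at most $16$ members, and $|Z(X)|\le194\rho$.
\end{lemma}
\begin{proof}
Let $Y$ cross $X$, and pick $y\in Y\setminus X^+$. More than half of the voters have $y\notin I_v(X)$. For them, $I_v(Y)$ meets $I_v(X)$ without being contained in it, so it contains one of the two ends of $I_v(X)$. Call such a voter a \emph{witness} for $Y$ if also $\intr_v(Y)\le4\rho$. By~\eqref{eq:markov}, $Y$ has more than $n/4$ witnesses.

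Suppose that one voter witnesses five disjoint heavy sets. Then three of their hulls share a candidate, so one of these hulls is covered by the other two. The corresponding set consists of intruders of the other two sets and has size at most $8\rho$, a contradiction. Thus each voter witnesses at most four sets of the family, and double counting gives the first claim.

If $v$ witnesses a light set $Y$, then $|I_v(Y)|\le12\rho$. So $Y$ lies among the at most $48\rho$ candidates that $v$ ranks fewer than $12\rho$ positions from an end of $I_v(X)$. By double counting, the light sets that cross $X$ cover at most $192\rho$ candidates.
\end{proof}

Next, we cover the candidates greedily. Let
\[
L=200\rho\qquad\text{and}\qquad W=L\lceil\log_2L\rceil .
\]
Fix a set $S\subseteq C$ and a family $\G\subseteq\F$ of subsets of~$S$. The \emph{gain} of $Y\in\G$ in step $i$ is $|Y\setminus(X_1\cup\dots\cup X_{i-1})|$. In step $i$ we pick a set $X_i\in\G$ of largest gain, and we stop once all gains are below~$L$. Let $X_1,\dots,X_g$ be the sets picked (possibly $g=0$), and let $B_i=X_i\setminus(X_1\cup\dots\cup X_{i-1})$. The sets $B_i$ are disjoint and $|B_1|\ge\dots\ge|B_g|\ge L$.

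A \emph{chain} from a candidate $x$ to $X_i$ is a sequence of one, two, or three members of $\G$ in which the first set contains $x$, consecutive sets intersect, and the last set meets~$X_i$. If such a chain exists, then $x$ is \emph{near}~$X_i$.

\begin{lemma}\label{lem:near}
Each candidate is near at most $42$ of the sets $X_1,\dots,X_g$.
\end{lemma}
\begin{proof}
Suppose that $x$ is near $43$ of them. Mark these $43$ sets and the members of one chain from $x$ to each. At most $172$ sets are marked, so in some vote $v$ they have at most $172\rho<L$ intruders in total. We work in this vote, consider only the $43$ chosen indices, and write $J_i=I_v(X_i)$.

First, the hull of a marked set $Y$ contains $J_i$ for at most one index~$i$. Indeed, suppose that it contains $J_i$ and $J_j$, where $i<j$. Then $Y$ contains more than $|B_i|+|B_j|-L\ge|B_i|$ members of $B_i\cup B_j$. So $Y$ has a larger gain than $X_i$ in step $i$, a contradiction. In particular, none of the hulls $J_i$ contains another.

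Second, no candidate lies in four of the hulls~$J_i$. Otherwise, order these four from left to right, and let $i<j$ be the indices of the two middle ones. The hull $J_j$ is covered by its two neighbors in this order. One of them is $J_i$, and we call the other one~$J_\ell$. Fewer than $L$ members of $B_j$ lie outside $X_i\cup X_\ell$, and none lies in~$X_i$. Hence $|B_j\cap X_\ell|>|B_j|-L\ge0$, which forces $\ell>j$. But then the gain of $X_\ell$ in step $j$ exceeds $|B_j|-L+|B_\ell|\ge|B_j|$, again a contradiction.

A hull $J_i$ that meets $I_v(Y)$ lies inside it or contains one of its ends. So the hull of a marked set meets at most $1+3+3=7$ of the hulls~$J_i$. The hulls of the members of one chain together form an interval that contains~$x$. The union of these $43$ intervals is covered by two of them, and hence by six hulls of marked sets. Every $J_i$ meets this union, so $43\le6\cdot7$, which is false.
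\end{proof}

Call an index $i$ a \emph{hub} if $|B_i|\ge W$. The hubs form an initial segment $[k]$ of~$[g]$. A candidate of $S$ is \emph{loose} if it lies outside $X_1\cup\dots\cup X_k$. Let $\G_0$ consist of the members of $\G$ that contain only loose candidates. For a hub $i$, let $N_i$ be the union of the members of $\G$ that meet~$X_i$. We define a graph $\Gamma$ on the hubs and the loose candidates by making each of the following sets a clique:
\begin{enumerate}
\item[(E1)] every pair of hubs $i,j$ with $N_i\cap N_j\ne\emptyset$;
\item[(E2)] every hub $i$ together with all loose candidates in $N_i$;
\item[(E3)] every member of $\G_0$.
\end{enumerate}
Our algorithm will try polynomially many options per hub. It is therefore essential that the number of hubs per bag in the next lemma does not depend on~$\rho$.

\begin{lemma}\label{lem:tw}
In time $\Oh^*(2^{\Oh(W)})$ we can find a tree decomposition of $\Gamma$ in which each bag has $\Oh(1)$ hubs and $\Oh(W)$ loose candidates. The hidden constants are absolute.
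\end{lemma}
\begin{proof}
Form a graph $\Gamma^*$ by replacing each hub $i$ with a clique on a set $R_i\subseteq B_i$ of exactly $W$ candidates, all of which inherit the adjacencies of~$i$. Let $R\subseteq S$ be its vertex set. We show that $\Gamma^*[U]$ has a balanced separation of order $\Oh(W)$ for each $U\subseteq R$.

This suffices, because Proposition~\ref{prop:tools}(a,b) then gives a tree decomposition of $\Gamma^*$ of width $\Oh(W)$. We keep the loose candidates in their bags and put hub $i$ into the bags that contain all of~$R_i$. These bags form a subtree, and every clique of $\Gamma^*$ lies in some bag. So we obtain a tree decomposition of $\Gamma$ with $\Oh(W)/W=\Oh(1)$ hubs per bag.

\paragraph{Distances.}
Fix $U\subseteq R$, where we may assume that $|U|\ge12$. For $x\in C$, let $\pi_v(x)$ be the number of members of $U$ that $v$ ranks at or above~$x$. Then
\[
\delta(x,y)=\frac1n\sum_{v\in V}|\pi_v(x)-\pi_v(y)|
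\]
satisfies the triangle inequality. By Lemma~\ref{lem:near}, a set $Y\in\G$ meets at most $42$ of the sets~$B_i$. Each $B_i$ contains at most $W$ members of $R$, and fewer than $L$ members of $Y$ lie in no~$B_i$. For $x,y\in Y$ we have $|\pi_v(x)-\pi_v(y)|\le|I_v(Y)\cap U|$, and so
\begin{equation}\label{eq:dist}
\delta(x,y)\le|Y\cap U|+\rho\le44W.
\end{equation}
Moreover, for all $z\in C$ and $\lambda\ge0$,
\begin{equation}\label{eq:growth}
|\{x\in U:\delta(x,z)\le\lambda\}|\le4\lambda+1.
\end{equation}
Indeed, suppose that this set has $a\ge1$ members. In each vote their values $\pi_v(x)$ are distinct integers, whose distances from $\pi_v(z)$ sum to at least $(a^2-1)/4$. Hence $(a^2-1)/4\le a\lambda$.

\paragraph{Clusters.}
We construct \emph{clusters} $A\subseteq U$, each with a center $z_A\in C$, such that both ends of every edge of $\Gamma^*[U]$ lie in a common cluster and
\begin{equation}\label{eq:clusters}
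\sum_A\sum_{x\in A}\delta(x,z_A)=\Oh(W|U|).
\end{equation}
For each $i\in[g]$, take the cluster of all members of $U$ that are near $X_i$, with any center in~$X_i$. By~\eqref{eq:dist}, its members are at distance at most $4\cdot44W$ from the center. By Lemma~\ref{lem:near}, these clusters contribute $\Oh(W|U|)$ to~\eqref{eq:clusters}.

If $i$ and $j$ are hubs with $N_i\cap N_j\ne\emptyset$, then there is a chain $(X_j,Y',Y)$ from each member of $R_j$ to~$X_i$. Also, all of $N_i\supseteq R_i$ is near~$X_i$. Thus we have covered the edges inside the sets $R_i$ and those arising from (E1) and (E2). We have also covered the edges inside each $Y\in\G_0$ that meets some $X_i$, $i\in[g]$. Every other $Y\in\G_0$ has size below $L$, so by~\eqref{eq:dist} the ends of each remaining edge are at distance at most~$2L$.

We cover these edges by ball growing \citep{awe}. Start with $U'=U$. While $U'\neq\emptyset$, pick $z\in U'$, let $D_j=\{x\in U':\delta(x,z)\le2Lj\}$, and take the least $j\ge0$ with $|D_{j+1}|\le2|D_j|$. Create the cluster $D_{j+1}$ with center $z$, and remove $D_j$ from~$U'$. By~\eqref{eq:growth} we have $2^j\le|D_j|\le8Lj+1$. So $j=\Oh(\log L)$, and the cluster has radius $\Oh(W)$. The sizes of these clusters sum to at most $2|U|$, so \eqref{eq:clusters} holds. An edge of length at most $2L$ lies in the cluster created in the first round that removes one of its ends.

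\paragraph{A Random Cut.}
Choose a voter $v$ and an integer $\theta$ with $|U|/3\le\theta\le2|U|/3$, uniformly and independently. There are at least $|U|/4$ choices of~$\theta$. Call $x$ \emph{left} if $\pi_v(x)\le\theta$ and \emph{right} otherwise. Each side contains at most $2|U|/3$ members of~$U$. Candidates $x$ and $z$ land on different sides with probability at most $4\delta(x,z)/|U|$.

Let $Q$ consist of all $x\in U$ that belong to a cluster whose center is on the other side. By~\eqref{eq:clusters}, some outcome has $|Q|=\Oh(W)$. Every edge between the two sides lies in a cluster, so it has an end in~$Q$. Adding $Q$ to both sides of $U$ gives the required separation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wec}]
For $S\subseteq C$, let $\opt(S)$ be the least weight of a partition of $S$ into members of $\F$, or $\infty$ if there is none. In particular, $\opt(\emptyset)=0$. If $|S|\le L$, we compute $\opt(S)$ directly by dynamic programming over the subsets of~$S$.

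\paragraph{Cells.}
A \emph{cell} is a symmetric difference of the form
\[
\bigl(X\setminus(Y_1\cup\dots\cup Y_\ell)\bigr)\mathbin{\triangle}Z',
\]
where $0\le\ell\le714$, the sets $X,Y_1,\dots,Y_\ell$ belong to $\F$, and $Z'\subseteq Z(X)\cup Z(Y_1)\cup\dots\cup Z(Y_\ell)$. Every $X\in\F$ is a cell, and so is every subset of $Z(X)$ (take $Y_1=X$). By Lemma~\ref{lem:cross}, we can list all cells in time $\Oh^*(2^{\Oh(\rho)})$. We compute $\opt$ for the cells in order of increasing size, and finally for~$C$. It thus suffices to compute $\opt(S)$ for a set $S$ with $|S|>L$, given the values for all cells smaller than~$S$.

We first handle the partitions of $S$ that have a part $Y$ with $|S\setminus Y|\le2\rho$, by trying each such $Y$ and computing $\opt(S\setminus Y)$ directly. All other partitions use only members of
\[
\G=\{Y\in\F: Y\subseteq S,\ |S\setminus Y|>2\rho\}.
\]
We run the greedy procedure for $S$ and $\G$ and build the graph~$\Gamma$.

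\paragraph{Bundles.}
A \emph{bundle} for hub $i$ is a collection of at most $18$ pairwise disjoint cells, each of which is contained in $N_i$, is smaller than $S$, and has a finite value of $\opt$. The empty collection is allowed. The cost of a bundle is the sum of these values, and we treat the bundle as the union of its cells. A \emph{selection} consists of one bundle for each hub and some members of $\G_0$, all pairwise disjoint. A member of $\G_0$ costs its weight.

A selection that covers $S$ yields a partition of $S$ into members of $\F$ whose weight equals the cost of the selection. We claim that, conversely, each partition $\Pi$ of $S$ into members of $\G$ yields a selection that covers $S$ and costs at most the weight of~$\Pi$.

For a hub $i$, let $\Pi_i$ consist of the parts that meet $X_i$ but no $X_j$ with $j<i$. The parts that lie in no $\Pi_i$ belong to $\G_0$, and we select them. The bundle for $i$ consists of the following sets:
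\begin{enumerate}
\item the at most $16$ heavy parts of $\Pi_i$ that cross $X_i$;
\item the union of the light parts of $\Pi_i$ that cross $X_i$;
\item the union $M_i$ of the parts of $\Pi_i$ that are contained in $X_i^+$.
\end{enumerate}
These sets are disjoint and lie in $N_i$, and their values of $\opt$ sum to at most the weight of~$\Pi_i$. The sets of the first kind belong to $\G$, and the second set lies in $Z(X_i)$, which has fewer than $L$ members. So these are cells smaller than~$S$. Since $X_i\in\G$, we also have $|M_i|\le|X_i|+2\rho<|S|$. It remains to show that $M_i$ is a cell.

Let $J$ be the set of all $j\le i$ such that some member of $\G$ meets both $X_i$ and~$X_j$. Then $i\in J$, and $|J|\le42$ by Lemma~\ref{lem:near} applied to any member of~$X_i$. Let $\mathcal Y$ consist of the sets $X_j$ with $j\in J\setminus\{i\}$ and of the heavy parts of $\Pi$ that cross some $X_j$ with $j\in J$. Then $|\mathcal Y|\le42\cdot17=714$. Put
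\[
M'=X_i\setminus\bigcup\mathcal Y,\qquad Z^*=\bigcup_{j\in J}Z(X_j).
\]
It suffices to show that $M_i\mathbin{\triangle}M'\subseteq Z^*$. Take $x\in S\setminus Z^*$, and let $P\in\Pi$ contain~$x$. Note that for $j\in J$, if $x\in X_j^+$, then $x\in X_j$.
\begin{itemize}
\item Suppose that $x\in M_i$. Then $P\subseteq X_i^+$, so $x\in X_i$. The part $P$ does not cross $X_i$ and meets no $X_j$ with $j<i$. Hence $x$ lies in no member of $\mathcal Y$, and $x\in M'$.
\item Suppose that $x\in M'$. Then $P$ crosses no $X_j$ with $j\in J$, since otherwise $x$ would lie in $\bigcup\mathcal Y$ (if $P$ is heavy) or in $Z^*$ (if $P$ is light). As $P$ meets $X_i$, we get $P\subseteq X_i^+$. If $P$ met some $X_j$ with $j<i$, then we would have $j\in J$ and $P\subseteq X_j^+$. This would give $x\in X_j$, contradicting $x\in M'$. Hence $P\in\Pi_i$ and $x\in M_i$.
\end{itemize}
This proves the claim.

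\paragraph{Finding the Best Selection.}
Let $\Lambda$ exceed the total weight of~$\F$. Give each bundle and each member of $\G_0$ a profit of $\Lambda$ times its size, minus its cost. Every selection costs less than~$\Lambda$. So if some selection covers $S$, then a most profitable selection is a cheapest one that does.

Take the decomposition from Lemma~\ref{lem:tw}, root it, and duplicate bags so that each node has at most two children. Assign each hub, with its bundles, to a node whose bag contains its clique (E2). Assign each member of $\G_0$ to a node whose bag contains it. A \emph{state} of a node $\tau$ consists of pairwise disjoint bundles for the hubs in its bag and of a set $Q$ of loose candidates in its bag.

Consider all ways to extend the state by choosing bundles for the other hubs that occur in the subtree of $\tau$, and choosing some members of $\G_0$ assigned to this subtree. We impose two conditions. First, hubs that share a bag in the subtree get disjoint bundles. Second, the chosen objects that are assigned to the subtree use no loose candidate twice, and the loose candidates that they use in the bag of $\tau$ are exactly those in~$Q$. The value of the state is the largest total profit of these objects, or $-\infty$ if no extension qualifies.

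To compute the values at $\tau$, we combine states of its children that agree with the state of $\tau$ on shared hubs and have disjoint sets~$Q$. We restrict the union of these sets to the bag of~$\tau$. Then we process the objects assigned to $\tau$ one at a time, updating $Q$ and rejecting any second use of a loose candidate. The chosen bundles must be added, while the members of $\G_0$ are optional. This is correct because a vertex of $\Gamma$ that occurs both inside and outside the subtree of a child lies in the bags of that child and of~$\tau$.

At the root, the two conditions describe exactly the selections. Indeed, intersecting bundles belong to hubs that are adjacent by (E1), and members of $\G_0$ contain only loose candidates.

\paragraph{Putting It All Together.}
We obtain $\opt(S)$ as the smaller of the values found for the two kinds of partitions. There are $\Oh^*(2^{\Oh(\rho)})$ bundles, and a bag has $\Oh(1)$ hubs and $\Oh(W)$ loose candidates. So each node has $\Oh^*(2^{\Oh(W)})$ states. Over all cells, the running time is $\Oh^*(2^{\Oh(W)})=\Oh^*((2\rho)^{\Oh(\rho)})$. We recover an optimal partition by backtracking.
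\end{proof}

\subsection{Compact Clones}\label{sec:compact}

Theorem~\ref{thm:wec} is exact, but it needs an explicit list of sets, and there can be too many strict clones to list. This obstacle cannot be fully removed.

\begin{theorem}[$\star$]\label{thm:w1}
\textsc{Compact-Clone Partition} is $\mathsf{W}[1]$-hard for the parameter $q+r+t$, even if $d=0$.
\end{theorem}

However, any fixed amount of slack is enough.

\begin{theorem}\label{thm:main}
There is an algorithm that, given an election, integers $b\ge1$ and $q,d\ge0$, and rational numbers $r\ge1$ and $\varepsilon\in(0,1]$, runs in time $\Oh^*((2r/\varepsilon)^{\Oh(r)})$ and partitions the candidates into $(1+\varepsilon)r$-compact $(q,(1+\varepsilon)d,b)$-clones. It uses at most as many parts as a smallest partition into $r$-compact $(q,d,b)$-clones.
\end{theorem}
\begin{proof}
Let $\rho=\lceil2r\rceil$. We build an instance for Theorem~\ref{thm:wec}. Call a strict clone \emph{small} if its size is at most $r$, and \emph{large} otherwise. A small clone lies in an interval of at most $2r$ candidates in some vote, so we can list all small clones in time $\Oh^*(4^r)$. We also list the containers from Proposition~\ref{prop:cont}.

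\paragraph{Rims.}
Let $(K,s)$ be a container. A voter $v$ \emph{exposes} $x\in K$ if $\intr_v(K)\le4\rho$ and $v$ ranks $x$ within $5\rho$ positions of a candidate outside~$K$. In such a vote $K$ is a union of at most $4\rho+1$ intervals. So each voter exposes at most $(4\rho+1)\cdot10\rho\le50\rho^2$ candidates. The \emph{rim} of $K$ is the set of its members that are exposed by at least half of the voters. It has size at most $100\rho^2$.

\paragraph{The Exact Cover Instance.}
We put each small clone into $\F$ with weight~$1$. Next, consider each container $(K,s)$ and each set $S\subseteq K$ such that $|S|\ge s$ and $K\setminus S$ lies in the rim of~$K$. There are at most $(100\rho^2+1)^r$ such sets per container. Let $h=|S|-s\le r$. We look for a smallest family of pairwise disjoint small clones inside $S$ with total size exactly~$h$. If such a family exists and has $j$ members, we put $S$ into $\F$ with weight $j+1$. A set that arises several times keeps its least weight.

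For $h=0$ the family is empty. Otherwise we find it by color coding, as \citet{fjlps} do following \citet{bla}. For each function $C\to[h]$ from Proposition~\ref{prop:tools}(c), we keep the small clones inside $S$ on which it is injective. Dynamic programming over the subsets of $[h]$ then finds the fewest of them whose images partition~$[h]$. Such clones are disjoint and have total size $h$, and an optimal family is detected by any function that is injective on its union.

By Proposition~\ref{prop:cont}(a), all members of $\F$ are $\rho$-compact. Moreover, a member of weight $j+1$ splits into $j+1$ relaxed clones, because removing the $j$ small clones from $S$ leaves an $s$-element subset of~$K$. We compute a minimum-weight partition of $C$ into members of $\F$, split its parts in this way, and output the result. Both $|\F|$ and the total running time are $\Oh^*((2r/\varepsilon)^{\Oh(r)})$.

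\paragraph{Correctness.}
Let $\Pi$ be a partition into strict clones. We show that $C$ has a partition into members of $\F$ of weight at most~$|\Pi|$. For each large part $X$, fix a container $(K_X,|X|)$ with $X\subseteq K_X$. If a small part is contained in some $K_X$, attach it to exactly one such~$X$. Let $S_X\subseteq K_X$ be the union of $X$ and the parts attached to it. The sets $S_X$ and the unattached small parts partition~$C$. It suffices to show that $K_X\setminus S_X$ lies in the rim of~$K_X$. Then $S_X$ belongs to $\F$, and its weight is at most one plus the number of parts attached to~$X$.

Write $K=K_X$, take $x\in K\setminus S_X$, and let $P\in\Pi$ contain~$x$. We claim that some $\rho$-compact set $Y$ satisfies
\[
x\in Y,\qquad Y\not\subseteq K,\qquad |Y\cap K|\le\rho.
\]
If $P\not\subseteq K$, take $Y=P$ and note that $P\cap K\subseteq K\setminus X$. Otherwise $P\subseteq K\setminus X$, so $P$ is small and is attached to a large part $X'\ne X$. Take $Y=K_{X'}$. Since $X$ and $X'$ are disjoint, $Y\cap K\subseteq(K\setminus X)\cup(Y\setminus X')$ has at most $2r$ members. Also $X'\not\subseteq K$, because $|X'|>r\ge|K\setminus X|$. This proves the claim.

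By~\eqref{eq:markov}, more than half of the voters have both $\intr_v(K)\le4\rho$ and $\intr_v(Y)\le4\rho$. For such a voter, the interval $I_v(Y)$ contains $x$, contains a candidate outside $K$, and has at most $5\rho$ members in~$K$. So this voter exposes $x$, and $x$ lies in the rim.
\end{proof}

\begin{corollary}\label{cor}
Let $r\ge1$ be given.
\begin{enumerate}
\item[(a)] If $C$ has a partition into at most $t$ sets that are $r$-compact $(q,d,b)$-clones, then a partition into at most $t$ sets that are $(q,d,b)$-clones can be found in time $\Oh^*(((d+2)r)^{\Oh(r)})$.
\item[(b)] \textsc{Compact-Clone Partition} can be solved exactly in time $\Oh^*((2rn)^{\Oh(r)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\varepsilon=1/(d+1)$, so that $(1+\varepsilon)d<d+1$. For (b), assume that $d\le n$, round $r$ down to a multiple of $1/n$, and take $\varepsilon=1/(2rn)$. The numbers of dissenters and intruders are integers, so every relaxed clone is then strict.
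\end{proof}

Every $(q,b)$-approximate clone is $q$-compact. Hence part (a) with $d=0$ and $r=\max(q,1)$ contains Theorem~4.5 of \citet{fjlps}.

\section{Summary and Future Work}

We have given a single-exponential algorithm for partitioning candidates into approximate clones. We have also shown that a bound on the average number of intruders suffices for fixed-parameter tractability, even when clones have dissenters, provided that the bounds on the average and on the number of dissenters may be exceeded slightly. Under standard assumptions, the slack in the average cannot be removed. With dissenters, the average also cannot be replaced by a power mean of smaller exponent.

Several questions remain. The polynomial factor in Theorem~\ref{thm:wec} has a very large constant degree, so Theorem~\ref{thm:main} classifies the problem but is not practical as it stands. We do not know whether the dependence on $r$ can be made single-exponential for fixed $\varepsilon$, or whether the base $16/3$ in Theorem~\ref{thm:fast} can be lowered to~$2$. It would also be useful to measure how much smaller $r$ is than $q$ for natural groups of candidates in real elections.

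\appendix
\section{Proof Omitted from Section~\ref{sec:mixed}}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from \textsc{RX3C}. Let $(U,\mathcal S)$ be an instance, where we may assume that $|U|$ is divisible by three.

\paragraph{Construction.}
Choose a multiple $n\ge144$ of $12$ with $(13|U|)^pn^{p-1}\le3^p-2^p$. As $p<1$ is fixed, we can take $n$ polynomial in~$|U|$. Let $\ell=4n+15$ and $h=2n+7$, so that $\ell\equiv0$ and $h\equiv1\pmod3$.

Each $u\in U$ is a candidate. For each pair $(S,u)$ with $u\in S\in\mathcal S$, we add a \emph{wire} $w$ of candidates $w_1,\dots,w_\ell$. We write $\bar w_j=w_{\ell+1-j}$ and call $w_h$ the \emph{port} of the wire. In total there are $m=|U|(3\ell+1)\le13|U|n$ candidates.

Voter $i\in[n]$ ranks the following blocks one after another, in any order.
\begin{enumerate}
\item For each set $S$, with wires $x,y,z$, there is a \emph{set block}
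\[
x_{2i}\succ\dots\succ x_1\succ y_1\succ z_1\succ y_2\succ z_2\succ\dots\succ y_{2i}\succ z_{2i}.
\]
\item For each element $u$, with wires $x,y,z$, there is an \emph{element block}
\[
\bar x_{2i}\succ\dots\succ\bar x_1\succ u\succ\bar y_1\succ\bar z_1\succ\bar y_2\succ\bar z_2\succ\dots\succ\bar y_{2i}\succ\bar z_{2i}.
\]
\item For each wire $w$, there is a \emph{middle block} $w_{2i+1}\succ\dots\succ w_{\ell-2i}$, modified by permuting the pair $w_{h-2},w_{h-1}$ in place and the triple $w_{h+1},w_{h+2},w_{h+3}$ in place.
\end{enumerate}
The two permutations are the same for all wires and form the \emph{type} of the voter. Each of the $12$ types is given to $n/12$ voters.

\paragraph{Correctness.}
Suppose that an exact cover exists. For a set outside the cover, split each of its wires into $\{w_1,w_2,w_3\},\dots,\{w_{\ell-2},w_{\ell-1},w_\ell\}$. For a set $S$ in the cover, with wires $x,y,z$, take $\{x_1,y_1,z_1\}$. Along the wire $w$ of each pair $(S,u)$, also take $\{w_2,w_3,w_4\},\dots,\{w_{\ell-4},w_{\ell-3},w_{\ell-2}\}$ and $\{w_{\ell-1},w_\ell,u\}$. These triples partition~$C$.

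The triples $\{x_1,y_1,z_1\}$ and $\{w_{\ell-1},w_\ell,u\}$ have at most two intruders in every vote. Each other triple consists of consecutive members of a wire. Inside a set block or an element block, it has at most two intruders. Inside a middle block it has none, except that $\{w_h,w_{h+1},w_{h+2}\}$ may have one and $\{w_{h+3},w_{h+4},w_{h+5}\}$ may have two. Voter $i$ cuts each wire after positions $2i$ and $\ell-2i$. Any two of these $2n$ positions differ by at least two, so at most one voter splits a given triple between blocks. Hence each triple $T$ is a $(2,1,3)$-clone, and
\[
\frac1n\sum_{v}\intr_v(T)^p\le2^p+\frac{m^p}{n}\le3^p.
\]
So case (i) holds.

Conversely, suppose that $C$ is partitioned into $m/3$ sets that are $(2,n/24,3)$-clones. All of them are triples. Let $T$ be one of them. If a voter ranks $T$ with at most two intruders but not within one block, then each member of $T$ is among the first four or last four candidates of its block. For voter $i$, such a candidate is $w_j$ or $\bar w_j$ with $|j-2i|\le4$, or it is an element of $U$ and $i=1$. So any fixed candidate is in such a position for at most five voters. Since $n/12-n/24>5$, for each type some voter of that type ranks $T$ within one block and with at most two intruders.

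The \emph{zone} of a set $S$ consists of the candidates $w_j$ with $j<h$ on its three wires. The zone of an element $u$ consists of $u$ and the candidates $w_j$ with $j>h$ on its three wires. The zones and the ports partition $C$, and each set block or element block lies in one zone. Thus $T$ lies in one zone or in one wire.

In the latter case, $T$ cannot contain both $w_j$ and $w_{j'}$ with $j<h<j'$. Indeed, the only block that could contain both is the middle block. For a suitable type, this block places $w_j$ at least two positions above $w_h$ and $w_{j'}$ at least three positions below it, which gives $T$ at least three intruders.

So each triple lies in one zone, except possibly for one port of a wire incident to that zone. We say that the zone \emph{absorbs} this port. The zone of a set has $3(h-1)$ members, so it absorbs none or all of its three ports. The zone of an element has $3(\ell-h)+1$ members, so it absorbs exactly two of its three ports. Therefore the sets that absorb all their ports contain each element exactly once. Consequently, if no exact cover exists, then case (ii) holds.
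\end{proof}

\section{Proof Omitted from Section~\ref{sec:compact}}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
We reduce from \textsc{Clique} on regular graphs, which is $\mathsf{W}[1]$-hard for the clique size~$k$ \citep[Chapter~13]{book}. Let $G=(U,F)$ be $\Delta$-regular. We may assume that $3\le k\le\Delta+1$ and $|U|\ge8$.

\paragraph{Construction.}
Pick a prime $m$ with $800k^2|F|<m\le1600k^2|F|$. Let $C=\{0,\dots,m-1\}$, and identify $U$ with a subset of~$C$. We create one voter for each $\alpha\in[m-1]$, each $\beta\in[m]$, and each ordered pair $(u,u')$ of adjacent vertices. This voter sorts the candidates $c$ by $(\alpha c+\beta)\bmod m$, and then moves $u$ and $u'$ to the last two positions, with $u'$ last. For a random voter, the sorted order is independent of $(u,u')$, and it puts any two given candidates on a uniformly random pair of distinct positions. We set
\[
b=m-k,\qquad t=k+1,\qquad q=k,\qquad d=0,\qquad r=k-\frac{k\Delta+k(k-1)}{2|F|}.
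\]
Since $2|F|=|U|\Delta\ge k\Delta$ and $k-1\le\Delta$, we have $1\le k-2\le r\le k$.

\paragraph{Correctness.}
Let $D\subseteq C$ have size $k$, and let $e(D)$ be the number of edges inside~$D$. All members of $D$ are intruders of $C\setminus D$, except those ranked above or below all of $C\setminus D$. Let $\xi$ be $2$ if $u,u'\in D$, be $1$ if $u'\in D$ and $u\notin D$, and be $0$ otherwise. The number of exceptions lies between $\xi$ and~$k$. It equals $\xi$ unless $D$ contains one of the first three or last three candidates of the sorted order, which happens with probability at most $6k/m$. Hence
\[
\avg(C\setminus D)=k-\frac{\Delta|D\cap U|+2e(D)}{2|F|}-\eta,\qquad\text{where}\quad 0\le\eta\le\frac{6k^2}{m}<\frac1{|F|}.
\]
The numerator equals $k\Delta+k(k-1)$ if $D$ is a clique of $G$, and otherwise it is smaller by at least two. So $C\setminus D$ is $r$-compact if and only if $D$ is a clique. Since $C\setminus D$ never has more than $k$ intruders, a clique $D$ yields a solution that consists of $C\setminus D$ and $k$ singletons.

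For the converse, let $2\le|X|\le m/2$ and fix distinct $x,y\in X$. At most $2\Delta\le|F|/2$ edges touch $x$ or $y$, so with probability at least $1/2$ neither of them is moved. Independently, with probability at least $1/100$, the sorted order has $x$ among its first $\lfloor m/8\rfloor$ candidates and $y$ among its last $\lfloor m/8\rfloor$. If both events occur, then at least $3m/4-2$ candidates lie between $x$ and $y$, and at most $m/2-2$ of them belong to~$X$. Thus $\avg(X)\ge m/800>r$.

So every part of a solution is a singleton or has more than $m/2$ members. As there are at most $k+1<m$ parts, exactly one of them is not a singleton. Its size is at least $m-k$ and at most $b=m-k$. It therefore has the form $C\setminus D$ with $|D|=k$, and $D$ is a clique.
\end{proof}

\end{document}
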